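\documentclass[12pt]{amsart}
\usepackage{amsfonts,amssymb,mathtools}
\usepackage[shortlabels]{enumitem}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage[colorlinks,citecolor=black,linkcolor=black]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{examples}[theorem]{Examples}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{remarks}[theorem]{Remarks}
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Pn}{\mathcal{P}_n}
\newcommand{\Dn}{\mathcal{D}_n}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\JJ}{\mathcal{J}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
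\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Det}{Det}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{On independence in finite free probability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Fix $n\ge 2$. A position of copies of the algebra of real diagonal $n\times n$ matrices assigns to every formal sum $A$ of their elements a real-rooted characteristic polynomial $\chi_A$, depending polynomially on $A$. We call a random position independent if, given the position of finitely many copies, the law of $\chi_{A+B}$, for $A$ in their span and $B$ in a further copy, is a fixed function of $\chi_A$ and $\chi_B$.
We determine all independent positions of infinitely many copies. For each $n\ge4$ there are exactly five: random permutations, Haar orthogonal, unitary and symplectic rotations, and finite free position. For $n=3$ the octonions give one more, and for $n=2$ there is one for each sphere, besides finite free position.
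We then show that for $n\ge3$ finite free independence cannot be realized in a $C^*$-algebra with a faithful or tracial state. For $n\ge4$ this fails already for two copies, for the additive as well as for the multiplicative convolution.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Finite free probability rests on two operations on polynomials of degree $n$, the additive and the multiplicative convolution. They go back to Walsh \cite{Walsh22} and Szeg\H{o} \cite{Szego22}, and Marcus, Spielman and Srivastava \cite{MSS22} recognized them as the expected characteristic polynomials of sums and products of randomly rotated matrices. Transforms and limit theorems are due to Marcus \cite{Marcus21}, and cumulants to Arizmendi and Perales \cite{AP18}. Gorin and Marcus \cite{GM20} extrapolated the addition of real, complex and quaternionic random matrices, the cases $\beta=1,2,4$ of Dyson \cite{Dyson62}, to all $\beta>0$ by means of special functions, and obtained the finite free convolution as $\beta\to\infty$.

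In classical and in free probability the convolution is derived from a notion of independence of algebras, and by theorems of Speicher \cite{Speicher97} and Muraki \cite{Muraki03} very few such notions exist. Its nearest counterpart in the finite theory is finite free position (FFP), the relation $\chi_{A+B}=\chi_A\boxplus\chi_B$ between two matrices. Any two real symmetric matrices can be rotated into FFP \cite{Marcus21}. Arizmendi, Lehner and Rosenmann \cite{ALR23} passed from single matrices to families, and observed that FFP is inherited by polynomials in $A$ and $B$ for $n=2$ but not for $n=3$. Ueda \cite{Ueda26} then proved that two maximal abelian $*$-subalgebras of the $n\times n$ matrices can be in FFP only if $n\le3$.

This leaves two questions. Which notions of independence exist for variables with $n$ eigenvalues, and what distinguishes the finite free one among them? And can finite free independence be realized by larger matrices, or by operators? We answer both for every fixed $n$. Here independence is a property of whole diagonal algebras, so that it passes to functions of the variables, and it is defined by a single axiom (Definition~\ref{def:indep}).

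The sections have the following content.

Section~\ref{sec:positions} introduces positions of diagonal algebras, which record the characteristic polynomials of all sums without assuming that matrices lie behind them, and defines independence of a random position. Subsection~\ref{subsec:2x2} describes the case $n=2$.

In Section~\ref{sec:cumulants} we prove that three or more independent algebras which are almost surely uncorrelated are in FFP (Theorem~\ref{thm:uncorrelated}). For matrices, being uncorrelated means $\tr(AB)=\tr(A)\tr(B)$, the first of the moment identities derived from FFP in \cite{ALR23}.

In Section~\ref{sec:jordan} we show that any other infinite independent family consists of uniformly rotated frames in a Euclidean Jordan algebra. This gives the classification (Theorem~\ref{thm:classification}): for $n\ge4$ the independent positions of infinitely many algebras are those with $\beta=0,1,2,4$ and FFP. For $n=3$ the value $\beta=8$ also occurs, and for $n=2$ every integer $\beta\ge0$. If the axiom is imposed on complex diagonal matrices too, only random permutations and FFP remain (Corollary~\ref{cor:normal}).

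In Section~\ref{sec:operators} we prove that two diagonal algebras, for $n\ge4$, or four of them, for $n=3$, cannot be represented on a Hilbert space so that the spectrum of every sum consists of roots of the finite free convolution (Theorem~\ref{thm:nogo}). This excludes all $C^*$-algebras with a faithful or tracial state and, for $n\geq 4$, all asymptotic models by random rotations of growing size. Ueda's theorem is the case of multiplicity one. His obstruction is that the plane does not contain four equidistant points, and it disappears in higher multiplicity. Ours is a rigidity property of $3\times3$ arrays of unitary operators.

Section~\ref{sec:mult} transfers the result on two algebras to the multiplicative convolution.

\section{Algebras in additive finite free position}
\label{sec:positions}

Throughout, $n\ge2$ is fixed and $\Pn$ is the set of monic real-rooted polynomials of degree $n$. A \textbf{polynomial function} on $\Pn$ is a polynomial in the coefficients or, equivalently, a symmetric polynomial in the roots. Its degree is always the degree in the roots. We write $e_k$ for the elementary symmetric polynomials and $\partial$ for $d/dx$.

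\begin{definition}
Write two polynomials of degree at most $n$ as $p=P(\partial)x^n$ and $q=Q(\partial)x^n$. Their \textbf{additive convolution} is $p\boxplus q:=P(\partial)Q(\partial)x^n$.
\end{definition}

This operation is bilinear, commutative and associative, and $x^n$ is its neutral element. If $p,q\in\Pn$ have roots $a_i$ and $b_i$, then $p\boxplus q\in\Pn$ and
\begin{equation}
\label{eq:perm}
(p\boxplus q)(x)=\frac1{n!}\sum_{\sigma\in S_n}\prod_{i=1}^n(x-a_i-b_{\sigma(i)}),
\end{equation}
see \cite{Walsh22,MSS22}.

\subsection{Positions}
Let $J$ be a finite or countable set with at least two elements. For $j\in J$ let $V_j$ be a copy of the algebra of real diagonal $n\times n$ matrices, with identity $\one_j$. Its $n$ projections of rank one are called \textbf{diagonal units}. For $I\subseteq J$ let $V_I=\bigoplus_{j\in I}V_j$ be the space of finite formal sums $A=\sum_j A_j$. The letter $I$ will always denote a finite non-empty subset of $J$.

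\begin{definition}
A \textbf{position} of the algebras $V_j$ is a map $V_J\to\Pn$, $A\mapsto\chi_A$, such that
\begin{enumerate}[(i)]
\item for every $I$, $\chi_A(x)$ is a homogeneous polynomial of degree $n$ in $(x,A)\in\RR\times V_I$;
\item $\chi_A(x)=\det(x-A)$ whenever $A$ lies in a single $V_j$.
\end{enumerate}
We put $\Det(A):=(-1)^n\chi_A(0)$.
\end{definition}

\begin{examples}
\begin{enumerate}
\item[]
\item Unitary matrices $U_j$ define the position $\chi_A(x)=\det(x-\sum_jU_jA_jU_j^*)$.
\item More generally, embed the $V_j$ in a $C^*$-algebra with a state $\varphi$ which restricts to the normalized trace on each of them. Suppose that every sum $A$ has a distribution of the form $\frac1n\sum_{i=1}^n\delta_{\lambda_i}$. Then $\chi_A=\prod_i(x-\lambda_i)$ is a position, since the power sums $n\varphi(A^r)$ are homogeneous polynomials in $A$.
\item The \textbf{finite free position} (FFP) is given by
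$$
\chi_{A_1+\dots+A_k}=\chi_{A_1}\boxplus\dots\boxplus\chi_{A_k}
$$
for $A_1,\dots,A_k$ in distinct algebras. It is a position by \eqref{eq:perm} and bilinearity.
\end{enumerate}
\end{examples}

We shall use the following form of the Helton--Vinnikov theorem.

\begin{theorem}[\cite{HV07,LPR05}]
\label{thm:HV}
Let $h(x,s,t)$ be a real homogeneous polynomial of degree $n$ with $h(\,\cdot\,,s,t)\in\Pn$ for all real $s,t$. Then $h=\det(x-sM-tN)$ for some real symmetric $n\times n$ matrices $M,N$.
\end{theorem}

Given a position, let $\lambda(A)\in\RR^n$ be the vector of roots of $\chi_A$ in decreasing order, and let $T_r(A)=\sum_i\lambda_i(A)^r$. The quadratic form $\|A\|^2:=T_2(A)$ is positive semidefinite, and we denote its bilinear form by $\ip AB$. For matrices, $\ip AB=\Tr(AB)$. The first part of the next lemma is also in \cite{BGLS01}.

\begin{lemma}
\label{lem:basic}
In every position the following hold for all $A,B\in V_J$.
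\begin{enumerate}
\item $|\lambda(A)-\lambda(B)|\le\|A-B\|$.
\item $\chi_{A+t\one_j}(x)=\chi_A(x-t)$.
\item If $E$ is a diagonal unit, then $\chi_{A+tE}$ is an affine function of $t$.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $\chi_{sA+tB}(x)=\det(x-sM-tN)$ by Theorem~\ref{thm:HV}. Then (1) is the Hoffman--Wielandt inequality for $M$ and $N$ \cite[Section~6.3]{HJ13}. If $B=\one_j$ then $N$ is the identity, and if $B=E$ then $N$ has rank one.
\end{proof}

By (1), $\chi$ is well defined on the quotient $H_I$ of $V_I$ by the null space of $\|\cdot\|$. This is a Euclidean space which contains the $V_j$, $j\in I$, and $H_I\subseteq H_{I'}$ for $I\subseteq I'$. By (2), all the $\one_j$ have the same image $\one$, and $\ip A\one=T_1(A)$. We call $A$ \textbf{traceless} if $T_1(A)=0$.

A \textbf{spectral polynomial} on $H_I$ is a function $A\mapsto f(\chi_A)$, with $f$ a polynomial function on $\Pn$. We denote it by $f(A)$. A \textbf{frame} is a tuple $c_1,\dots,c_n\in H_I$ such that
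$$
\chi_{u_1c_1+\dots+u_nc_n}(x)=\prod_{i=1}^n(x-u_i)\qquad\text{for all }u\in\RR^n.
$$
Frames are orthonormal, and the diagonal units of each $V_j$ form a frame.

\begin{lemma}
\label{lem:gradient}
Let $c_1,\dots,c_n$ be a frame in $H_I$ and let $f$ be a symmetric polynomial. The gradient of $A\mapsto f(A)$ at $\sum_iu_ic_i$ is $\sum_i\frac{\partial f}{\partial u_i}(u)\,c_i$.
\end{lemma}
\begin{proof}
By continuity and symmetry we may assume $u_1>\dots>u_n$. Then $\lambda_i$ is smooth near the given point and $\ip{\nabla\lambda_i}{c_i}=1$. Since $\|\nabla\lambda_i\|\le1$ by Lemma~\ref{lem:basic}(1), we get $\nabla\lambda_i=c_i$.
\end{proof}

\subsection{Independent positions}
A \textbf{random position} is one whose coefficients are random variables. They are bounded, because $|\lambda(A)|\le\sum_j\|A_j\|$. Let $\FF_I$ be the $\sigma$-algebra generated by the $\chi_A$ with $A\in V_I$.

\begin{definition}
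\label{def:indep}
A random position is \textbf{independent} if there is a Markov kernel $(p,q)\mapsto p*q$ from $\Pn\times\Pn$ to $\Pn$, called its \textbf{convolution}, with the following property. For all $I$, $j\notin I$, $A\in V_I$ and $B\in V_j$, the conditional law of $\chi_{A+B}$ given $\FF_I$ is $\chi_A*\chi_B$.
\end{definition}

The axiom says that the spectrum of a sum of independent variables is governed by the spectra of the summands, and that a sum of some of the variables is independent of any other one.

\begin{examples}
\label{ex:indep}
\begin{enumerate}
\item[]
\item FFP is independent, and $p*q$ is the point mass at $p\boxplus q$.
\item Call $\beta$ \textbf{admissible} if it occurs in the following list of Euclidean Jordan algebras $\JJ_\beta$ of rank $n$:
\begin{itemize}
\item $\beta=0$, and $\JJ_0=\RR^n$;
\item $\beta=1,2,4$, and $\JJ_\beta$ consists of the Hermitian $n\times n$ matrices over $\RR$, $\CC$ or the quaternions $\HH$;
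\item $n=3$, $\beta=8$, and $\JJ_8$ consists of the Hermitian $3\times3$ octonion matrices;
\item $n=2$, $\beta$ is any positive integer, and $\JJ_\beta$ is the spin factor $\RR\oplus\RR^{\beta+1}$ (for $\beta=1,2,4$ this is the algebra above).
\end{itemize}
In each case $\dim\JJ_\beta=n+\beta\binom n2$. Every element has the form $\sum_iu_ic_i$ for a Jordan frame, that is, for $n$ orthogonal primitive idempotents $c_i$. Its characteristic polynomial $\prod_i(x-u_i)$ depends polynomially on the element. The automorphism group is compact and acts transitively on ordered Jordan frames \cite[Theorems III.1.2 and IV.2.5]{FK94}.

Choose independent, uniformly distributed Jordan frames, one for each $j$. Map $V_J$ linearly to $\JJ_\beta$ by sending the diagonal units of $V_j$ to the $j$-th frame, and let $\chi_A$ be the characteristic polynomial of the image of $A$. We call this the \textbf{Haar position} with parameter $\beta$. It is independent, because elements with the same characteristic polynomial are conjugate under the automorphism group. For $\beta=0,1,2,4$ it amounts to conjugating the $V_j$ by independent uniform permutation, orthogonal, unitary or symplectic matrices.
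\end{enumerate}
\end{examples}

\begin{lemma}
\label{lem:kernel}
Consider an independent position and a polynomial function $f$ on $\Pn$. Put $Kf(p,q)=\int f\,d(p*q)$.
\begin{enumerate}
\item $Kf$ is a polynomial function of $p$ and $q$, and $Kf(p,q)=Kf(q,p)$.
\item Let $j\notin I$. Almost surely, $\EE[f(A+B)\mid\FF_I]=Kf(\chi_A,\chi_B)$ simultaneously for all $A\in V_I$ and $B\in V_j$.
\item Likewise $\EE[\chi_{A+B}\mid\FF_I]=\chi_A\boxplus\chi_B$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $A$ and $B$ lie in two distinct algebras. Then $\EE f(A+B)$ is a polynomial in their entries, and it equals both $Kf(\chi_A,\chi_B)$ and $Kf(\chi_B,\chi_A)$. Hence it is symmetric in the entries of $A$ and in those of $B$, which gives (1). In (2) we use a regular conditional distribution. Both sides are then polynomials in $(A,B)$, and they agree almost surely at all rational points.

For (3), take again $A$ and $B$ in two distinct algebras. The polynomial $\EE\Det(A+B)$ is homogeneous of degree $n$, symmetric in each group of entries, and affine in each entry by Lemma~\ref{lem:basic}(3). So it is a linear combination of the products $e_{n-k}(A)e_k(B)$. For $B=t\one$ it equals $\det(A+t)$, and this forces
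\begin{equation}
\label{eq:Det}
\EE\Det(A+B)=\sum_{k=0}^n\binom nk^{-1}e_{n-k}(A)\,e_k(B).
\end{equation}
By Lemma~\ref{lem:basic}(2), this determines $\EE\chi_{A+B}$. Thus the mean of $p*q$ is the same for all independent positions, and for FFP it is $p\boxplus q$.
\end{proof}

Since $2\ip AB=T_2(A+B)-T_2(A)-T_2(B)$, every conditional moment $\EE[\ip AB^r\mid\FF_I]$ is a polynomial function of $\chi_A$ and $\chi_B$, homogeneous of degree $r$ in each, and the same for all $I$ and $j$. For $r=2$ we obtain a constant $\theta\ge0$ with
\begin{equation}
\label{eq:theta}
\EE[\ip AB^2\mid\FF_I]=\theta\,\|A\|^2\|B\|^2\qquad\text{for traceless }A\in V_I,\ B\in V_j.
\end{equation}
We call the position \textbf{uncorrelated} if $\theta=0$, and \textbf{correlated} otherwise.

\subsection{Algebras of dimension \texorpdfstring{$2\times2$}{2x2}}
\label{subsec:2x2}
Let $n=2$ and $Z_j=\diag(1,-1)\in V_j$. For $A=t\one+\sum_jt_jZ_j$ we have
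$$
\chi_A(x)=(x-t)^2-\sum_{j,k}g_{jk}t_jt_k,\qquad g_{jk}=\tfrac12\ip{Z_j}{Z_k}.
$$
So a position is the same as a positive semidefinite matrix $g$ with unit diagonal. In FFP, $g$ is the identity. In the Haar position, $g$ is the Gram matrix of independent uniform points on the unit sphere of $\RR^{\beta+1}$, and $\theta=1/(\beta+1)$.

Every such position is realized by operators: send $Z_j$ to self-adjoint generators $\gamma_j$ of the Clifford algebra with relations $\gamma_j\gamma_k+\gamma_k\gamma_j=2g_{jk}$, as in \cite{NT12}. We will see in Section~\ref{sec:operators} that this is special to $n=2$.

\section{Cumulants of sums of uncorrelated algebras}
\label{sec:cumulants}

Every monic polynomial $p$ of degree $n$ can be written uniquely as
$$
p=\exp\Big(-\sum_{r=1}^n\kappa_r(p)\,\partial^r\Big)x^n.
$$
Up to constant factors, the $\kappa_r$ are the \textbf{finite free cumulants} of \cite{AP18}. They freely generate the algebra of polynomial functions, $\kappa_r$ is homogeneous of degree $r$, and $\kappa_r(p\boxplus q)=\kappa_r(p)+\kappa_r(q)$. Let $q_t$ denote the monic polynomial whose roots are $t$ times the roots of $q$.

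\begin{lemma}
\label{lem:sign}
Let $\psi\ge0$ be a polynomial function on $\Pn$ which is homogeneous of degree $m\ge3$. If $\psi(p\boxplus q_t)=\psi(p)+O(t^m)$ as $t\to0$ for all $p,q\in\Pn$, then $\psi=0$.
\end{lemma}
\begin{proof}
Write $\psi$ as a polynomial in the cumulants. By assumption,
$$
\psi(\kappa_1+t\kappa_1',\dots,\kappa_n+t^n\kappa_n')-\psi(\kappa_1,\dots,\kappa_n)
$$
is divisible by $t^m$ for all $(\kappa,\kappa')$ in a set with non-empty interior, and hence for all $(\kappa,\kappa')$. Taking for $\kappa'$ the $r$-th unit vector shows that $\psi$ does not depend on $\kappa_r$ for $r<m$. By homogeneity, $\psi=0$ if $m>n$, and $\psi=\alpha\kappa_m$ with a constant $\alpha$ if $m\le n$. The Hermite polynomial $e^{-\partial^2/2}x^n$ has simple real roots, so it is an interior point of $\Pn$, and $\kappa_m$ vanishes there. Therefore $\kappa_m$ takes both signs on $\Pn$, and $\alpha=0$.
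\end{proof}

\begin{theorem}
\label{thm:uncorrelated}
An independent, uncorrelated position of at least three algebras is almost surely the finite free position.
\end{theorem}
\begin{proof}
Let $1,2,3\in J$. For $A\in V_I$ and $B\in V_j$, $j\notin I$, put
$$
R(A,B)=\chi_{A+B}-\chi_A\boxplus\chi_B.
$$
We regard it as a vector of coefficients, with Euclidean norm $|\cdot|$, and denote by $R_r(A,B)$ its homogeneous part of degree $r$ in $A$. By Lemma~\ref{lem:kernel},
\begin{equation}
\label{eq:R}
\EE[R(A,B)\mid\FF_I]=0,\qquad \EE\big[|R(A,B)|^2\mid\FF_I\big]=W(\chi_A,\chi_B),
\end{equation}
where $W$ is a polynomial function which does not depend on $I$ and $j$, and $W(p,q)=W(q,p)$. If $W=0$, the theorem follows by induction on the number of summands. We assume $W\ne0$ and derive a contradiction.

First we determine the order of $R$. Take $A\in V_1$ and $B\in V_2$, and let $s$ be the least index for which $R_s$ is not almost surely zero on $V_1\times V_2$. Clearly $R_0=0$. By Lemma~\ref{lem:gradient}, the derivative of $\chi_{B+tA}$ at $t=0$ is determined by $B$ and the orthogonal projection of $A$ onto $V_2$. Since $\theta=0$, this projection is almost surely $\frac1nT_1(A)\one$. So $R_1$ is not random, and it vanishes by \eqref{eq:R}. Thus $s\ge2$.

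The lowest homogeneous part of $W$ in its first argument is $W_{2s}(\chi_A,\chi_B)=\EE|R_s(A,B)|^2$, of degree $2s$. Now return to arbitrary $I$ and $j$, and scale $A$ or $B$ in \eqref{eq:R}. As $W$ is symmetric, we find that almost surely
\begin{equation}
\label{eq:order}
\text{every term of $R(A,B)$ has degree at least $s$ in $A$ and at least $s$ in $B$,}
\end{equation}
and that $\EE[|R_s(A,B)|^2\mid\FF_I]=W_{2s}(\chi_A,\chi_B)$. Fix $B\in V_3$ such that $\psi:=W_{2s}(\,\cdot\,,\chi_B)$ is not zero. This function is non-negative on $\Pn$ and homogeneous of degree $2s\ge4$.

Next we show that $R_s$ is additive. Let $A\in V_1$ and $A'\in V_2$. Then
$$
R(A+A',B)+R(A,A')\boxplus\chi_B=R(A+B,A')+R(A,B)\boxplus\chi_{A'},
$$
because both sides equal $\chi_{A+A'+B}-\chi_A\boxplus\chi_{A'}\boxplus\chi_B$. Compare the terms which have total degree $s$ in $(A,A')$ and degree less than $s$ in $A'$. By \eqref{eq:order}, $R(A,A')$ and $R(A+B,A')$ contribute nothing, and the last summand contributes $R_s(A,B)\boxplus x^n=R_s(A,B)$. The remaining terms of $R_s(A+A',B)$ do not involve $A$. Hence
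$$
R_s(A+A',B)=R_s(A,B)+R_s(A',B).
$$
The first summand on the right is $\FF_{\{1,3\}}$-measurable. The second has conditional mean zero given $\FF_{\{1,3\}}$, by \eqref{eq:R} applied to $R(B,A')=R(A',B)$. So they are orthogonal, and with $tA'$ in place of $A'$ we obtain
\begin{equation}
\label{eq:additive}
\EE\,\psi(\chi_{A+tA'})=\psi(\chi_A)+t^{2s}\psi(\chi_{A'}).
\end{equation}

Finally, $\chi_{A+tA'}$ differs from the non-random polynomial $\chi_A\boxplus\chi_{tA'}$ by $R(A,tA')$, which has mean zero and is uniformly $O(t^s)$. By Taylor's formula,
$$
\EE\,\psi(\chi_{A+tA'})=\psi(\chi_A\boxplus\chi_{tA'})+O(t^{2s}).
$$
Together with \eqref{eq:additive}, this shows that $\psi$ satisfies the hypothesis of Lemma~\ref{lem:sign} with $m=2s$. So $\psi=0$, a contradiction.
\end{proof}

\begin{remark}
Two algebras do not suffice when $n\ge4$. Let $U$ be the unitary Fourier matrix with its rows and its columns permuted independently and uniformly at random. The position $\det(x-A-UBU^*)$ is independent and uncorrelated, but it is not FFP, by \cite[Theorem~3.1]{Ueda26}.
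\end{remark}

\section{Correlated algebras and Jordan frames}
\label{sec:jordan}

In the first two subsections we consider an independent position with $\theta>0$, and we define a real number $\beta$ by
\begin{equation}
\label{eq:beta}
\frac1\theta=n-1+\beta\binom n2.
\end{equation}

\subsection{The space spanned by the algebras}
Let $d_I=\dim H_I-1$ be the dimension of the traceless part of $H_I$. Let $B\in V_j$, $j\notin I$, be a traceless unit vector and let $\Pi_IB$ be its orthogonal projection onto $H_I$. Conditionally on $\FF_I$, the space $H_I$ is not random. Summing \eqref{eq:theta} over an orthonormal basis of its traceless part gives
\begin{equation}
\label{eq:projection}
\EE\big[\|\Pi_IB\|^2\mid\FF_I\big]=\theta\,d_I.
\end{equation}
In particular $d_I\le1/\theta$ almost surely whenever $I\ne J$. We denote by $\Omega_I\in\FF_I$ the event $\{d_I=1/\theta\}$.

\begin{lemma}
\label{lem:laplace}
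Let $I\ne J$. Almost surely on $\Omega_I$, the space $H_I$ contains every $V_j$, and its Laplacian $\Delta$ maps spectral polynomials to spectral polynomials.
\end{lemma}
\begin{proof}
On $\Omega_I$, equation \eqref{eq:projection} forces $\|\Pi_IB\|=1$, that is, $B\in H_I$. This proves the first claim. By \eqref{eq:theta}, the conditional second moment matrix of $B$ is $\theta$ times the identity of the traceless part of $H_I$. Hence the coefficient of $t^2$ in $\EE[f(A+tB)\mid\FF_I]$ is $\frac\theta2\Delta_0f(A)$, where $\Delta_0$ is the Laplacian in the traceless directions. By Lemma~\ref{lem:kernel}(2), this coefficient is a spectral polynomial in $A$. The second derivative of $f$ in the direction $\one$ is spectral by Lemma~\ref{lem:basic}(2).
\end{proof}

The next statement involves no randomness. Algebras of polynomials which are preserved by the Laplacian belong to the theory of isoparametric foliations, see \cite{Thorbergsson91,MR20}, and the argument with straight gradient lines is borrowed from there. In our situation it leads directly to the following classical theorem.

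\begin{theorem}[Jordan, von Neumann and Wigner \cite{JNW34}]
\label{thm:JNW}
Consider a finite-dimensional commutative real algebra which is power-associative, and in which a sum of squares vanishes only if all its terms are squares of zero. Then it is a Euclidean Jordan algebra and a direct sum of simple ones. The simple ones of rank $n\ge2$ are the $\JJ_\beta$ with admissible $\beta\ge1$.
\end{theorem}

\begin{proposition}
\label{pr:jordan}
Let $H=H_I$ come from any position, and suppose that its Laplacian maps spectral polynomials to spectral polynomials. Then there is a linear bijection of $H$ onto one of the algebras of Examples~\ref{ex:indep}(2) which preserves characteristic polynomials and maps frames to Jordan frames.
\end{proposition}
\begin{proof}
Call $A\in H$ regular if $\chi_A$ has simple roots. Since $H$ contains a frame, the discriminant of $\chi_A$ is a non-zero polynomial, so the regular elements form a dense open set.

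We first show that every regular element lies in the span of a frame. For spectral $f$ and $g$, the function
$$
2\ip{\nabla f}{\nabla g}=\Delta(fg)-f\Delta g-g\Delta f
$$
is spectral. It can therefore be evaluated on the span of a frame, where Lemma~\ref{lem:gradient} applies. We get, for all $A\in H$,
$$
\ip{\nabla f}{\nabla g}(A)=\sum_{i=1}^n\frac{\partial f}{\partial u_i}\frac{\partial g}{\partial u_i}\big(\lambda(A)\big).
$$
Take $f$ and $g$ among $T_1,\dots,T_n$. Their Jacobian is invertible when the roots are distinct, and so $\nabla\lambda_1,\dots,\nabla\lambda_n$ are orthonormal at every regular point.

Fix a regular $A$ and put $c_i=\nabla\lambda_i(A)$. For small $u\in\RR^n$, let $\gamma\colon[0,1]\to H$ be the integral curve of the vector field $\sum_iu_i\nabla\lambda_i$ which starts at $A$. It has constant speed $|u|$, and $\lambda(\gamma(1))=\lambda(A)+u$. By Lemma~\ref{lem:basic}(1), its endpoints are at distance at least $|u|$. So $\gamma$ is a straight segment, and
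$$
\lambda\Big(A+\sum_iu_ic_i\Big)=\lambda(A)+u.
$$
Moreover $A=\frac12\nabla T_2(A)=\sum_i\lambda_i(A)c_i$. Thus the polynomial identity which defines a frame holds for $c_1,\dots,c_n$ on an open set, and hence everywhere.

Now let $\circ$ be the commutative bilinear product on $H$ with $A\circ A=\frac13\nabla T_3(A)$. By Lemma~\ref{lem:gradient}, every frame satisfies $c_i\circ c_k=\delta_{ik}c_i$. Also $\sum_ic_i=\one$, because the difference has characteristic polynomial $x^n$. Consequently the identities
$$
A^r\circ A^s=A^{r+s},\qquad\one\circ A=A,\qquad T_1(A\circ A)=\|A\|^2
$$
hold for regular $A$, and by density for all $A$. As $T_1$ is linear, Theorem~\ref{thm:JNW} applies, and $H$ is a Euclidean Jordan algebra. The minimal polynomial of a regular element is $\chi_A$. So $H$ has rank $n$, $\chi$ is its characteristic polynomial, $\ip{\cdot}{\cdot}$ is its trace form, and frames are Jordan frames.

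It remains to see that $H$ is $\RR^n$ or simple. Fix a frame and let $H=\bigoplus_i\RR c_i\oplus\bigoplus_{i<k}H_{ik}$ be the orthogonal Peirce decomposition \cite[Theorem~IV.2.1]{FK94}. Multiplication by $A=\sum_iu_ic_i$ acts on $H_{ik}$ as the scalar $\frac12(u_i+u_k)$. For a unit vector $X\in H_{ik}$, the coefficient of $t^2$ in $T_4(A+tX)=\|(A+tX)^2\|^2$ is
$$
4\|A\circ X\|^2+2\ip{A^2\circ X}{X}=2(u_i^2+u_iu_k+u_k^2).
$$
Hence the coefficient of $u_iu_k$ in $\Delta T_4(A)$ is $4\dim H_{ik}$. Since $\Delta T_4$ is symmetric in $u$, all the $H_{ik}$ have the same dimension. If it is zero, then $H=\RR^n$. Otherwise $H$ is simple, because $H_{ik}=0$ when $c_i$ and $c_k$ lie in different simple summands.
\end{proof}

\subsection{The law of the frames}
\begin{lemma}
\label{lem:uniform}
Let $j\notin I$ and suppose that $\PP(\Omega_I)>0$. Then the number $\beta$ in \eqref{eq:beta} is admissible. Almost surely on $\Omega_I$, we have $H_I\cong\JJ_\beta$ and, conditionally on $\FF_I$, the diagonal units of $V_j$ form a uniformly distributed Jordan frame of $H_I$.
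\end{lemma}
\begin{proof}
Lemma~\ref{lem:laplace} and Proposition~\ref{pr:jordan} identify $H_I$ with one of the listed algebras, and $\dim H_I=1+1/\theta$ shows that its parameter is $\beta$. Let $G$ be its automorphism group, which acts by isometries and preserves $\chi$. Take $B\in V_j$ with distinct entries. It is a bounded random vector in $H_I$, and all its conditional moments $A\mapsto\EE[\ip AB^r\mid\FF_I]$ are spectral polynomials, hence $G$-invariant. So the conditional law of $B$ is $G$-invariant. The diagonal units of $V_j$ are fixed polynomials in $B$, so the conditional law of this frame is $G$-invariant too. Since $G$ is transitive on Jordan frames, that law is uniform.
\end{proof}

\subsection{Conclusion}
We can now list all notions of independence.

\begin{theorem}
\label{thm:classification}
Let $n\ge2$ and let $J$ be countably infinite. A random position is independent if and only if it is almost surely the finite free position or has the law of a Haar position. The possible parameters of the latter are
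\begin{enumerate}[(i)]
\item $\beta=0,1,2,4$ if $n\ge4$;
\item $\beta=0,1,2,4,8$ if $n=3$;
\item $\beta=0,1,2,3,\dots$ if $n=2$.
\end{enumerate}
These laws are pairwise distinct.
\end{theorem}
\begin{proof}
The listed positions are independent by Examples~\ref{ex:indep}. Conversely, consider an independent position. If $\theta=0$, Theorem~\ref{thm:uncorrelated} applies. Let $\theta>0$ and fix a finite set $L\subset J$.

Choose distinct indices $j_1,j_2,\dots$ outside $L$ and traceless unit vectors $B_m\in V_{j_m}$, and put $I_m=\{j_1,\dots,j_m\}$. The integers $d_{I_m}$ are non-decreasing and bounded, so they are eventually constant. Hence almost surely $\|\Pi_{I_m}B_{m+1}\|=1$ for all large $m$, and \eqref{eq:projection} gives $\theta\,\EE d_{I_m}\to1$. As $d_{I_m}\le1/\theta$, the eventual value is almost surely $1/\theta$. Thus $\PP(\Omega_{I_m})\to1$.

On $\Omega_{I_m}$ we have $H_I=H_{I_m}$ for all $I\supseteq I_m$. Adjoin the elements of $L$ to $I_m$ one at a time, applying Lemma~\ref{lem:uniform} at each step. This shows that on $\Omega_{I_m}$, conditionally on $\FF_{I_m}$, the frames of the $V_j$ with $j\in L$ are independent and uniform in $H_{I_m}\cong\JJ_\beta$. So, conditionally on $\Omega_{I_m}$, the restriction of $\chi$ to $V_L$ has the law of the Haar position. Now let $m\to\infty$. Since $L$ was arbitrary, the whole position has that law.

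Finally, the frames of a Haar position almost surely span $\JJ_\beta$, so that $\sup_I\dim H_I=n+\beta\binom n2$. In FFP this supremum is infinite. Hence the laws are distinct.
\end{proof}

For finitely many algebras, the argument bounds the number of independent variables which a non-admissible $\beta$ can support. This may be compared with Edelman's proposal \cite{Edelman10} to treat a general $\beta$ as the dimension of a fictitious division algebra.

\begin{corollary}
Consider an independent, correlated position of $k$ algebras, and define $\beta$ by \eqref{eq:beta}. If $k\ge2+\beta\binom n2$, then $\beta$ is admissible and the convolution is that of the Haar position with parameter $\beta$.
\end{corollary}
\begin{proof}
Let $J=\{1,\dots,k\}$ and $I_m=\{1,\dots,m\}$. Suppose that $\PP(\Omega_{I_m})=0$ for all $m<k$. By \eqref{eq:projection}, $d_{I_{m+1}}>d_{I_m}$ then has almost surely positive conditional probability given $\FF_{I_m}$. Since $d_{I_1}=n-1$, we get $d_{I_{k-1}}\ge n+k-3\ge1/\theta$ with positive probability, a contradiction. So Lemma~\ref{lem:uniform} applies to some $I_m$ and $j=k$. It identifies the conditional law of $\chi_{A+B}$ on $\Omega_{I_m}$ for all $A\in V_1$ and $B\in V_k$.
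\end{proof}

Being polynomial, a position extends to complex diagonal matrices. Call it \textbf{independent over $\CC$} if Definition~\ref{def:indep} holds for complex $A$ and $B$, with a kernel on monic complex polynomials. The following is a finite counterpart of the dichotomy between tensor and free independence \cite{Speicher97}.

\begin{corollary}
\label{cor:normal}
For every $n\ge2$, exactly two laws of random positions of infinitely many algebras are independent over $\CC$: that of random permutations and FFP.
\end{corollary}
\begin{proof}
These two are clearly independent over $\CC$. By Theorem~\ref{thm:classification}, it remains to consider a Haar position which is independent over $\CC$. Extend $\ip\cdot\cdot$ bilinearly, and let $B\in V_3$ be a real traceless unit vector. For a complex $A$ in the first algebra, with roots $\lambda_i$, \eqref{eq:theta} gives
$$
\EE|\ip AB|^2=\theta\Big(\sum_i|\lambda_i|^2-\frac1n\Big|\sum_i\lambda_i\Big|^2\Big).
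$$
By independence over $\CC$, the same formula gives $\EE[|\ip AB|^2\mid\FF_{\{1,2\}}]$ for $A=E+iE'$, where $E\in V_1$ and $E'\in V_2$ are diagonal units. By \eqref{eq:theta} this conditional expectation is $\theta(2-2/n)$. Hence $\sum_i|\lambda_i|^2=2$ almost surely.

Put $\xi=\ip E{E'}$. By Theorem~\ref{thm:HV}, $\chi_A=x^{n-2}(x^2-(1+i)x+i(1-\xi))$, so that $\sum_i|\lambda_i|^2=1+|2\xi-1|$. Thus $\xi\in\{0,1\}$. But $\xi$ has mean $1/n$ and variance $\theta(1-1/n)^2$. This forces $\theta=1/(n-1)$, that is, $\beta=0$.
\end{proof}

\begin{remark}
Theorem~\ref{thm:classification} needs whole algebras, and fails if one keeps only linear combinations of single variables. Every real-rooted monic cubic with root sum zero equals
$$
x^3-3(\ell^2+v)x+2\ell(\ell^2+v)
$$
for unique $\ell\in\RR$ and $v\ge0$. Given variables $A_j$ with parameters $(\ell_j,v_j)$, assign to $\sum_jt_jA_j$ the parameters $(\sum_jt_j\ell_j,\sum_jt_j^2v_j)$. The resulting cubic is real-rooted and is a homogeneous polynomial in $(x,t)$, and the cubic of a sum over disjoint sets of variables is determined by those of the summands. This convolution is deterministic and different from $\boxplus$.
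\end{remark}

\section{Operators in additive finite free position}
\label{sec:operators}

Let $\Dn$ be the $*$-algebra of complex diagonal $n\times n$ matrices, with diagonal units $E_1,\dots,E_n$.

\begin{definition}
An \textbf{operator model} of a position is a family of unital $*$-homomorphisms $\pi_j$ from $\Dn$ to a non-zero unital $C^*$-algebra such that, for every $A=\sum_jA_j\in V_J$, the spectrum of $\pi(A):=\sum_j\pi_j(A_j)$ consists of roots of $\chi_A$.
\end{definition}

We will show that an operator model of FFP contains an array of unitaries with prescribed cycle sums, and that no such array exists. Cycle sums are used to describe principally balanced matrices in \cite{HO17,ALR23}. For an operator $h$ we write $\re h=\frac12(h+h^*)$.

\subsection{Unitary arrays of dimension \texorpdfstring{$3\times3$}{3x3}}
For complex numbers of modulus one, the quantity $\Gamma$ in the next lemma is $|\det(u_{ij})|^2$, and $2-2\rho$ is the squared modulus of each $2\times2$ minor.

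\begin{lemma}
\label{lem:array}
Let $u_{ij}\colon K_j\to L_i$, $1\le i,j\le3$, be unitary operators between non-zero Hilbert spaces. Suppose that there are real numbers $S$ and $\rho\in(-1,1)$ such that
\begin{align}
\re\big(u_{ij}u_{kj}^*u_{kl}u_{il}^*\big)&=\rho\qquad(i\ne k,\ j\ne l),\label{eq:squares}\\
\sum_{\{j,k,l\}=\{1,2,3\}}\re\big(u_{1j}u_{2j}^*u_{2k}u_{3k}^*u_{3l}u_{1l}^*\big)&=S,\label{eq:hexagons}
\end{align}
where the sum has six terms. Then $\Gamma:=2S+6-18\rho$ equals $0$ or $(2-2\rho)^3$.
\end{lemma}
\begin{proof}
Using the first row and the first column to identify all six spaces, we may assume that
$$
(u_{ij})=\begin{bmatrix}1&1&1\\1&a&b\\1&c&d\end{bmatrix}.
$$
By \eqref{eq:squares}, each of
$$
a,\quad b,\quad c,\quad d,\quad a^*b,\quad c^*d,\quad ca^*,\quad db^*,\quad d^*ca^*b
$$
has real part $\rho$. (The last one is conjugate to the adjoint of $ac^*db^*$.) We may pass to an irreducible representation of the $C^*$-algebra generated by $a,b,c,d$.

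First we reduce to quaternions. The operators $A=a-\rho$, $B=b-\rho$, $C=c-\rho$ and $D=d-\rho$ are skew-adjoint with square $\rho^2-1$. Each of $A,D$ has the scalar anticommutator $2\rho^2-2\rho$ with each of $B,C$. It follows that $AD+DA$ and $BC+CB$ commute with all four operators, so they are scalars too. Hence the real span of $A,B,C,D$ has a basis of anticommuting skew-adjoint operators $\gamma_1,\dots,\gamma_m$ with square $-1$.

Suppose that $m=4$. The complex Clifford algebra on four generators is simple, so the sixteen monomials in the $\gamma_i$ are linearly independent. The self-adjoint monomial $\gamma_1\gamma_2\gamma_3\gamma_4$ occurs in $d^*ca^*b$ with the real coefficient $\det(D,C,A,B)\ne0$. This contradicts $\re(d^*ca^*b)=\rho$, so $m\le3$. If $m=3$, then $\gamma_1\gamma_2\gamma_3$ is a central self-adjoint unitary and equals $\pm1$. In all cases we may therefore regard $a,b,c,d$ as unit quaternions, with imaginary parts $A,B,C,D\in\RR^3$.

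For the rest of the proof, $\ip\cdot\cdot$ is the inner product of $\HH=\RR^4$. Put
$$
\eps=1-\rho,\qquad\eta=1-2\rho,\qquad\sigma=\ip ad,\qquad\tau=\ip bc,
$$
and
$$
\Psi=\re\big((\bar d-1)(c-1)(\bar a-1)(b-1)\big).
$$
The six products in \eqref{eq:hexagons} are $\bar ad$, $\bar bc$, $a\bar cd$, $b\bar dc$, $\bar ab\bar d$ and $\bar ba\bar c$. In the expansion of $\Psi$, the terms of degree $4,3,2,1,0$ contribute
$$
\rho,\qquad-(S-\sigma-\tau),\qquad4\rho+4\rho^2-\sigma-\tau,\qquad-4\rho,\qquad1.
$$
So $\Psi=1+\rho+4\rho^2-S$ and $\Gamma=8\eps^2-2\Psi$. We have to show that $\Psi=4\eps^2$ or $\Psi=4\rho\eps^2$.

We use the identity
$$
\re(\bar xy\bar zw)=\ip xy\ip zw-\ip xz\ip yw+\ip xw\ip yz+\det(x,y,z,w),
$$
which can be checked on the basis $1,i,j,k$. For real $\mu$ we have $\det(\mu+D,\mu+C,\mu+A,\mu+B)=\mu v$, where
$$
v=\pm\det(A-D,B-C,M-N),\qquad M=\tfrac12(A+D),\quad N=\tfrac12(B+C).
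$$
The choices $\mu=\rho$ and $\mu=-\eps$ give
\begin{equation}
\label{eq:two}
\sigma\tau=\rho(v-\eta),\qquad\Psi=2\eps^2-(\sigma+\eta)(\tau+\eta)-\eps v.
\end{equation}
If $B=C$, then $v=0$ and $\tau=1$. Hence $\sigma=-\rho\eta$ and $\Psi=2\eps^2-2\eps^2\eta=4\rho\eps^2$. The case $A=D$ is the same.

Assume now that $A\ne D$ and $B\ne C$. The vectors $A-D$ and $B-C$ are orthogonal to each other and to $M$ and $N$. So $M$ and $N$ are collinear. We have
$$
|M|^2=\tfrac12(1+\sigma)-\rho^2,\qquad|N|^2=\tfrac12(1+\tau)-\rho^2,\qquad\ip MN=\rho\eps.
$$
Put $\delta=|M-N|^2$. This definition and the relation $|M|^2|N|^2=\ip MN^2$ become
$$
\sigma+\tau=2\delta-2\eta,\qquad\sigma\tau=\eta^2-2(1-2\rho^2)\delta.
$$
Consequently $(\sigma+\eta)(\tau+\eta)=-4\rho\eps\delta$ and
\begin{equation}
\label{eq:volume}
v^2=4(1-\sigma)(1-\tau)\delta=16\delta\big(\eps^2-(1-\rho^2)\delta\big).
\end{equation}
Define $\omega$ by $v=4\rho\delta+\eps\omega$. Then \eqref{eq:two} reads
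$$
2\delta=\eps(\eta-\rho\omega),\qquad\Psi=\eps^2(2-\omega),
$$
and \eqref{eq:volume} gives
$$
\eps^2\omega^2=8\delta(2\eps^2-2\delta-\rho\eps\omega)=8\delta\eps=4\eps^2(\eta-\rho\omega).
$$
This is $(\omega+2)(\omega-2\eta)=0$. Hence $\Psi=4\eps^2$ or $\Psi=4\rho\eps^2$.
\end{proof}

\subsection{Operator models}
\begin{theorem}
\label{thm:nogo}
Let $n\ge4$ and $k\ge2$, or let $n=3$ and $k\ge4$. Let $\pi_1,\dots,\pi_k$ be unital $*$-homomorphisms from $\Dn$ to a non-zero unital $C^*$-algebra. Then there are real diagonal matrices $A_1,\dots,A_k$ such that $\sum_j\pi_j(A_j)$ is not invertible, although
$$
(\chi_{A_1}\boxplus\dots\boxplus\chi_{A_k})(0)\ne0.
$$
In particular, the finite free position of $k$ algebras has no operator model.
\end{theorem}
\begin{proof}
Let $\Det$ refer to FFP, and suppose that $\pi(A)$ is invertible whenever $\Det(A)\ne0$. We represent the $C^*$-algebra faithfully on a Hilbert space.

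Let $E$ be a diagonal unit in any of the algebras and let $P=\pi(E)$. We claim that, if $\pi(A)$ is positive and $\Det(A)\ne0$, then
\begin{equation}
\label{eq:corner}
P\,\pi(A)^{-1}P=\frac{\partial_E\Det(A)}{\Det(A)}\,P,
\end{equation}
where $\partial_E$ is the derivative in the direction $E$. Indeed, let $\mu$ belong to the spectrum of the left-hand side, as an operator on the range of $P$. Then $\mu>0$ and $\pi(A)-\mu^{-1}P$ is not invertible. By Lemma~\ref{lem:basic}(3), it follows that $0=\Det(A-\mu^{-1}E)=\Det(A)-\mu^{-1}\partial_E\Det(A)$. A self-adjoint operator with a one-point spectrum is a scalar, which proves the claim.

Put $P_i=\pi_1(E_i)$. These projections sum to $1$, so after relabelling we may assume $P_1\ne0$. We choose three further diagonal units $F_1,F_2,F_3$ and put $Q_j=\pi(F_j)$. If $n\ge4$, they are three distinct units of the second algebra. If $n=3$, we take one unit from each of the second, third and fourth algebra. For $x_1,\dots,x_n>0$ and real $y_1,y_2,y_3$, let
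$$
A=\sum_{i=1}^nx_i^{-1}E_i-\sum_{j=1}^3y_jF_j,
$$
with the $E_i$ in the first algebra. Then
$$
\Det(A)=\frac{f(x,y)}{x_1\cdots x_n},\qquad f(x,y)=\sum_{r=0}^3(-1)^rw_r\,e_r(x)\,e_r(y).
$$
In the first case $w_r=\binom nr^{-1}$, by \eqref{eq:Det}. In the second case $w_r=r!/n^r$, because convolution with $\chi_{tF_j}$ is the operator $1-t\partial/n$. In both cases $w_1=1/n$.

Let $X=\sum_ix_iP_i$ and $Y=\sum_jy_jQ_j$. For small $x$ and $y$, the operator $\pi(A)=X^{-1}-Y$ is positive, with inverse $X+XYX+XYXYX+\cdots$. Applying \eqref{eq:corner} to $E_i$, and to $F_j$ at $y=0$, we obtain
\begin{equation}
\label{eq:series}
\sum_{m\ge0}P_iY(XY)^mP_i=-\frac{\partial\log f}{\partial x_i}\,P_i,\qquad Q_jXQ_j=\frac{e_1(x)}n\,Q_j.
\end{equation}
These are identities of power series in $x$ and $y$, and we compare coefficients.

The linear terms give $P_iQ_jP_i=\frac1nP_i$ and $Q_jP_iQ_j=\frac1nQ_j$. So $u_{ij}=\sqrt n\,P_iQ_j$ is a unitary from the range of $Q_j$ onto the range of $P_i$, and all these ranges are non-zero.

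For $i\ne i'$ and $j\ne l$, the coefficient of $x_ix_{i'}y_jy_l$ in $-\log f$ is $2w_1^2-w_2$. Hence the coefficient of $x_{i'}y_jy_l$ in \eqref{eq:series} gives
$$
P_i(Q_jP_{i'}Q_l+Q_lP_{i'}Q_j)P_i=(2w_1^2-w_2)P_i.
$$
This is \eqref{eq:squares} with $2-2\rho=n^2w_2$, that is, with $\rho=-1/(n-1)$ in the first case and $\rho=0$ in the second.

The coefficient of $x_1x_2x_3y_1y_2y_3$ in $-\log f$ is $w_3-9w_1w_2+12w_1^3$. Hence the coefficient of $x_2x_3y_1y_2y_3$ in \eqref{eq:series}, for $i=1$, gives \eqref{eq:hexagons} with $2S=n^3w_3-9n^2w_2+12$. Thus $\Gamma=n^3w_3$, which is not zero. By Lemma~\ref{lem:array},
$$
n^3w_3=(n^2w_2)^3.
$$
In the first case this says $3(n-1)^2=4n(n-2)$, or $(n-3)(n+1)=0$. In the second case it says $6=8$. Both are false.
\end{proof}

\begin{corollary}
\label{cor:states}
Let $n$, $k$ and $\pi_1,\dots,\pi_k$ be as in Theorem~\ref{thm:nogo}, and let $\varphi$ be a faithful or a tracial state. Then, for some real diagonal $A_1,\dots,A_k$, the distribution of $\sum_j\pi_j(A_j)$ under $\varphi$ is not the root distribution of $\chi_{A_1}\boxplus\dots\boxplus\chi_{A_k}$.
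\end{corollary}
\begin{proof}
Under a faithful state, the support of the distribution of a self-adjoint element is its spectrum. A tracial state is faithful on the image of its GNS representation.
\end{proof}

\begin{corollary}
Let $n\ge4$. There is no sequence of unitary matrices $U_N$ of size $nN$, random or not, such that for all real diagonal $n\times n$ matrices $A$ and $B$ the mean eigenvalue distribution of
$$
A\otimes I_N+U_N(B\otimes I_N)U_N^*
$$
converges to the root distribution of $\chi_A\boxplus\chi_B$.
\end{corollary}
\begin{proof}
The expected normalized traces define tracial states on the full unital free product of two copies of $\Dn$. A weak$^*$ limit point of them would contradict Corollary~\ref{cor:states}.
\end{proof}

We can now say which of the notions of independence in Theorem~\ref{thm:classification} come from operators.

\begin{corollary}
An independent position of infinitely many algebras almost surely has an operator model, with two exceptions, which almost surely have none: FFP for $n\ge3$, and the Haar position with $n=3$ and $\beta=8$.
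\end{corollary}
\begin{proof}
The Haar positions with $\beta=0,1,2,4$ are given by complex matrices of size $n$ or $2n$, and the case $n=2$ was treated in Subsection~\ref{subsec:2x2}. FFP for $n\ge3$ is excluded by Theorem~\ref{thm:nogo}.

In the remaining case the frames almost surely span $\JJ_8$. An operator model vanishes on the elements with $\chi_A=x^3$, so it defines a unital linear map $\pi$ on $\JJ_8$. It sends the members of any Jordan frame to projections with sum $1$, which are therefore orthogonal. So $\pi$ preserves squares. It is thus a Jordan homomorphism, and it is injective because $\JJ_8$ is simple. By Albert's theorem \cite{Albert34}, $\JJ_8$ does not embed in an associative algebra.
\end{proof}

\begin{remarks}
\begin{enumerate}
\item[]
\item For $n\le3$, two algebras in FFP do have an operator model, given by the Fourier matrix \cite{Ueda26}. We do not decide the case of three algebras with $n=3$.
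\item Corollary~\ref{cor:states} makes no claim about states which are neither faithful nor tracial. Nor does it concern models which are only required to reproduce the linear combinations of fixed matrices $A_j$.
\end{enumerate}
\end{remarks}

\section{Algebras in multiplicative finite free position}
\label{sec:mult}

For diagonal matrices $A$ and $B$, the \textbf{multiplicative convolution} of their characteristic polynomials is \cite{MSS22}
$$
(\chi_A\boxtimes\chi_B)(x)=\sum_{k=0}^n(-1)^k\binom nk^{-1}e_k(A)\,e_k(B)\,x^{n-k}.
$$
A position also determines the characteristic polynomials of products of two factors. If $A$ and $B$ lie in two distinct algebras and $A$ is invertible, we put
$$
\chi_{AB}(x):=\det(A)\,\Det(xA^{-1}-B).
$$
By Lemma~\ref{lem:basic}(3) this is a polynomial in the entries of $A$, so it extends to all $A$. For a position given by matrices, it is the characteristic polynomial of the product.

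\begin{proposition}
\label{pr:mult}
In any position, two algebras satisfy $\chi_{A+B}=\chi_A\boxplus\chi_B$ for all their elements $A,B$ if and only if they satisfy $\chi_{AB}=\chi_A\boxtimes\chi_B$ for all $A,B$.
\end{proposition}
\begin{proof}
By Lemma~\ref{lem:basic}(2), the first condition says that $\Det(A+B)$ equals the right-hand side of \eqref{eq:Det}. Since $\det(A)e_{n-k}(A^{-1})=e_k(A)$, this is equivalent to the second condition for invertible $A$, and by continuity for all $A$.
\end{proof}

So the finite free member of the list in Theorem~\ref{thm:classification} yields both convolutions. The obstruction to operator models carries over as well.

\begin{theorem}
Let $n\ge4$ and let $\pi_1,\pi_2$ be unital $*$-homomorphisms from $\Dn$ to a non-zero unital $C^*$-algebra. Then there are real diagonal matrices $A$ and $B$, with $A$ positive definite, such that the spectrum of $\pi_1(A)\pi_2(B)$ contains a point which is not a root of $\chi_A\boxtimes\chi_B$.
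\end{theorem}
\begin{proof}
Take $A_1$ and $A_2$ from Theorem~\ref{thm:nogo}. After adding a large scalar to $A_1$ and subtracting it from $A_2$, we may assume that $A_1$ is positive definite. Put $A=A_1^{-1}$ and $B=-A_2$. Then
$$
1-\pi_1(A)\pi_2(B)=\pi_1(A)\big(\pi_1(A_1)+\pi_2(A_2)\big)
$$
is not invertible. On the other hand, Proposition~\ref{pr:mult} applied to FFP gives $(\chi_A\boxtimes\chi_B)(1)=\det(A)\Det(A_1+A_2)\ne0$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Albert34}
A.~A. Albert.
\newblock On a certain algebra of quantum mechanics.
\newblock \emph{Ann. of Math. (2)}, 35:65--73, 1934.

\bibitem{ALR23}
O.~Arizmendi, F.~Lehner, and A.~Rosenmann.
\newblock On matrices in finite free position.
\newblock arXiv:2309.14343, 2023.

\bibitem{AP18}
O.~Arizmendi and D.~Perales.
\newblock Cumulants for finite free convolution.
\newblock \emph{J. Combin. Theory Ser. A}, 155:244--266, 2018.

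\bibitem{BGLS01}
H.~H. Bauschke, O.~G\"uler, A.~S. Lewis, and H.~S. Sendov.
\newblock Hyperbolic polynomials and convex analysis.
\newblock \emph{Canad. J. Math.}, 53:470--488, 2001.

\bibitem{Dyson62}
F.~J. Dyson.
\newblock The threefold way. Algebraic structure of symmetry groups and ensembles in quantum mechanics.
\newblock \emph{J. Math. Phys.}, 3:1199--1215, 1962.

\bibitem{Edelman10}
A.~Edelman.
\newblock The random matrix technique of ghosts and shadows.
\newblock \emph{Markov Process. Related Fields}, 16(4), 2010.

\bibitem{FK94}
J.~Faraut and A.~Kor\'anyi.
\newblock \emph{Analysis on Symmetric Cones}.
\newblock Oxford University Press, 1994.

\bibitem{GM20}
V.~Gorin and A.~W. Marcus.
\newblock Crystallization of random matrix orbits.
\newblock \emph{Int. Math. Res. Not.}, 2020(3):883--913, 2020.

\bibitem{HV07}
J.~W. Helton and V.~Vinnikov.
\newblock Linear matrix inequality representation of sets.
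\newblock \emph{Comm. Pure Appl. Math.}, 60:654--674, 2007.

\bibitem{HJ13}
R.~A. Horn and C.~R. Johnson.
\newblock \emph{Matrix Analysis}.
\newblock Cambridge University Press, second edition, 2013.

\bibitem{HO17}
H.~Huang and L.~Oeding.
\newblock Symmetrization of principal minors and cycle-sums.
\newblock \emph{Linear Multilinear Algebra}, 65:1194--1219, 2017.

\bibitem{JNW34}
P.~Jordan, J.~von Neumann, and E.~Wigner.
\newblock On an algebraic generalization of the quantum mechanical formalism.
\newblock \emph{Ann. of Math. (2)}, 35:29--64, 1934.

\bibitem{LPR05}
A.~S. Lewis, P.~A. Parrilo, and M.~V. Ramana.
\newblock The Lax conjecture is true.
\newblock \emph{Proc. Amer. Math. Soc.}, 133:2495--2499, 2005.

\bibitem{Marcus21}
A.~W. Marcus.
\newblock Polynomial convolutions and (finite) free probability.
\newblock arXiv:2108.07054, 2021.

\bibitem{MSS22}
A.~W. Marcus, D.~A. Spielman, and N.~Srivastava.
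\newblock Finite free convolutions of polynomials.
\newblock \emph{Probab. Theory Related Fields}, 182:807--848, 2022.

\bibitem{MR20}
R.~A.~E. Mendes and M.~Radeschi.
\newblock Laplacian algebras, manifold submetries, and the inverse invariant theory problem.
\newblock \emph{Geom. Funct. Anal.}, 30:536--573, 2020.

\bibitem{Muraki03}
N.~Muraki.
\newblock The five independences as natural products.
\newblock \emph{Infin. Dimens. Anal. Quantum Probab. Relat. Top.}, 6:337--371, 2003.

\bibitem{NT12}
T.~Netzer and A.~Thom.
\newblock Polynomials with and without determinantal representations.
\newblock \emph{Linear Algebra Appl.}, 437:1579--1595, 2012.

\bibitem{Speicher97}
R.~Speicher.
\newblock On universal products.
\newblock In \emph{Free Probability Theory}, Fields Inst. Commun. 12, pages 257--266. Amer. Math. Soc., 1997.

\bibitem{Szego22}
G.~Szeg\H{o}.
\newblock Bemerkungen zu einem Satz von J.~H. Grace \"uber die Wurzeln algebraischer Gleichungen.
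\newblock \emph{Math. Z.}, 13:28--55, 1922.

\bibitem{Thorbergsson91}
G.~Thorbergsson.
\newblock Isoparametric foliations and their buildings.
\newblock \emph{Ann. of Math. (2)}, 133:429--446, 1991.

\bibitem{Ueda26}
Y.~Ueda.
\newblock Finite free position of maximal abelian $*$-subalgebras of the matrix algebra.
\newblock arXiv:2609.39677, 2026.

\bibitem{Walsh22}
J.~L. Walsh.
\newblock On the location of the roots of certain types of polynomials.
\newblock \emph{Trans. Amer. Math. Soc.}, 24:163--180, 1922.

\end{thebibliography}
\end{document}
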